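\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\BB}{\mathbb B}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\\}

\title{Optimal Approximation of Local Maxwell Dynamics\\ by Exact Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shallow networks whose neurons solve Maxwell's equations are known to approximate, without a rate, every field that solves the equations in all of spacetime. We treat fields that solve them only in a cylinder $(t_1,t_2)\times\Omega$ over a bounded Lipschitz domain. We prove that the networks are universal if and only if the exterior of $\Omega$ is connected. If $\Omega$ also satisfies an exterior ball condition, a network of width $W$ with a smooth activation approximates every $H^s$-solution with $H^m$-error $O(W^{-(s-m)/3})$. The domain need not be convex, star-shaped, or simply connected. The exponent is optimal for $\tanh$ and $\cos$, even with unrestricted weights. Some condition on the boundary is needed: a single re-entrant cone can make the exponent arbitrarily small, for all activations at once.
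\end{abstract}

\section{Introduction}

The homogeneous Maxwell equations describe the electromagnetic field in a region free of charges and currents. A measured field usually solves them only in such a region, since it is produced by sources somewhere else. A model built from exact solutions should therefore be able to approximate \emph{local} solutions, and to do so with few parameters.

DeGenaro et al.~\cite{flash} introduced \textit{FLASH-MAX}, a shallow network in which every neuron is a plane-wave solution. Their main theorem says that these networks approximate, on bounded sets, every solution defined on all of $\R^4$. It gives no bound on the width. It also does not cover general solutions of initial-boundary value problems, which need not extend beyond their domain.

We remove the global hypothesis and determine the optimal exponent in the width. Our contributions are:
\begin{itemize}
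\item A characterization of the Lipschitz domains on which the networks approximate all local solutions, with an algebraic rate on each of them (Theorem~\ref{thm:main}(a),(b));
\item The rate $W^{-(s-m)/3}$ under an exterior ball condition, up to the boundary and with no loss of derivatives or logarithms (Theorem~\ref{thm:main}(c)), and recovery at this rate from point samples (Corollary~\ref{cor:samples});
\item Lower bounds with the same exponent, and a proof that no activation restores this exponent at a narrow re-entrant cone (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Method}

We explain the idea first for planar electrostatics. In complex notation, a charge at the point $1$ has the field $1/(\zeta-1)$. If the unit disc lies outside the domain, then
\[
\frac1{\zeta-1}=\sum_{k\ge0}\chi(k/n)\,\zeta^{-k-1}+\sum_{k\ge0}\bigl(1-\chi(k/n)\bigr)\zeta^{-k-1}
\]
in the domain, where $\chi$ is a smooth cutoff. The first sum has its pole at a fixed distance from the domain, so polynomials of degree $O(n)$ approximate it well. The second is concentrated within distance $1/n$ of the charge.

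For time-dependent electromagnetic fields we proceed as follows.
\begin{enumerate}
\item We write a local solution as a free wave plus the field of dipoles outside $\Omega$. The dipole density vanishes at $\partial\Omega$ to the order given by the smoothness of the solution.
\item We discard the time frequencies above $n$.
\item We move each dipole away from $\Omega$, with an error concentrated at scale $1/n$. The main difficulty is to do this \emph{uniformly for all frequencies up to $n$}.
\item We approximate what remains by a polynomial solution of degree $O(n)$, and that polynomial by $O(n^3)$ neurons.
\end{enumerate}

To state the results, write $X=(t,x)\in\R\times\R^3$ and consider fields $F=(E,B)$ satisfying
\begin{equation}\tag{MAX}\label{eq:max}
\partial_tE-\curl B=0,\qquad \partial_tB+\curl E=0,\qquad \dv E=\dv B=0.
\end{equation}
The set $\cN_W$ of networks of width $W$ from \cite{flash} consists of the fields
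\begin{equation}\label{eq:net}
U(X)=\sum_{i=1}^2\sum_{j=\pm1}\sum_{k=1}^W w_{ijk}\,\sigma(z_{ijk}\cdot X+b_{ijk})\,p_i(z_{ijk}),\qquad z_{ijk}=(j|\xi_{ijk}|,\xi_{ijk}),
\end{equation}
where $w_{ijk},b_{ijk}\in\R$, $\xi_{ijk}\in\R^3$, and
\begin{align*}
p_1(z)&=(-z_1z_3,\,-z_2z_3,\,z_0^2-z_3^2,\,-z_0z_2,\,z_0z_1,\,0),\\
p_2(z)&=(z_1z_2,\,z_2^2-z_0^2,\,z_2z_3,\,-z_0z_3,\,0,\,z_0z_1).
\end{align*}
Such a network has $4W$ neurons and $20W$ real parameters. It solves \eqref{eq:max} in the sense of distributions for every continuous $\sigma$.

Let $I=(t_1,t_2)$ and $Q=I\times\Omega$. We write $\cS^s(Q)$ for the fields in $H^s(Q,\R^6)$ that solve \eqref{eq:max} in $Q$, with no boundary condition, and we set
\[
e_W(F)=\inf_{U\in\cN_W}\|F-U\|_{H^m(Q)}.
\]
We say that $\Omega$ satisfies the \emph{exterior ball condition} if $\R^3\setminus\Omega$ is a union of closed balls of one fixed radius. This holds for convex domains, bounded $C^{1,1}$ domains, and their finite intersections.

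\begin{theorem}[Universal approximation of local solutions, with rates]\label{thm:main}
Let $m\ge0$ be an integer, $\sigma\in C^m(\R)$ be non-polynomial, and $\Omega\subset\R^3$ be a bounded Lipschitz domain.
\begin{enumerate}
\item[(a)] We have $e_W(F)\to0$ for every $F\in\cS^m(Q)$ if and only if $\R^3\setminus\overline\Omega$ is connected.
\end{enumerate}
Suppose now that $\R^3\setminus\overline\Omega$ is connected, that $\sigma$ is $C^\infty$ and non-polynomial on some open interval, and that $s>m$ is an integer.
\begin{enumerate}
\item[(b)] There is $\gamma=\gamma(Q,m)>0$ such that $e_W(F)\le CW^{-\gamma(s-m)}\|F\|_{H^s(Q)}$ for all $F\in\cS^s(Q)$.
\item[(c)] If $\Omega$ satisfies the exterior ball condition, then
\[
e_W(F)\le C\,W^{-(s-m)/3}\,\|F\|_{H^s(Q)}\qquad\text{for all }F\in\cS^s(Q).
\]
\end{enumerate}
Here $C=C(Q,s,m)$. The bounds are achieved with hidden weights and biases independent of $F$, and output weights that are bounded linear functionals of $F$.
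\end{theorem}

Applying part (a) to a ball containing a given bounded open set recovers \cite[Theorem~1]{flash}, and part (c) adds a rate to it.\footnote{We read the hypothesis of that theorem as local square integrability. A solution in $L^2(\R^4)$ vanishes by conservation of energy.} The rates apply to $\tanh$, $\cos$, the logistic function, SiLU, and GELU.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $s>m\ge0$ be integers.
\begin{enumerate}
\item[(a)] Let $\Omega$ be any nonempty bounded open set and $W\ge2$. There is $c=c(Q,s,m)>0$ such that
\[
\sup_F e_W(F)\ge
\begin{cases}
c\,W^{-(s-m)/3}&\text{if }\sigma=\cos,\\
c\,(W\log W)^{-(s-m)/3}&\text{if }\sigma=\tanh,
\end{cases}
\]
where $F$ ranges over the smooth solutions on $\R^4$ with $\|F\|_{H^s(Q)}\le1$. For every $\sigma\in C^m(\R)$, any choice of parameters that is continuous in $F\in H^s(Q)$ has worst-case error at least $cW^{-(s-m)/3}$ on this set.
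\item[(b)] For every $\gamma>0$ there is $\alpha\in(0,1)$ with the following property. On the notched cube
\[
\Omega=(-1,1)^3\setminus\bigl\{x:(x_1^2+x_2^2)^{1/2}\le\alpha x_3\bigr\}
\]
there are a static field $F\in\cS^s(Q)$ and a number $W_0$ such that $\|F-U\|_{L^2(Q)}\ge W^{-\gamma}$ for all $W\ge W_0$, all continuous $\sigma$, and all $U\in\cN_W$.
\end{enumerate}
\end{theorem}

The notched cube is Lipschitz and has connected exterior. So the exterior ball condition cannot be dropped from Theorem~\ref{thm:main}(c), and the exponent in Theorem~\ref{thm:main}(b) must depend on the domain.

\begin{corollary}[Reconstruction from point samples]\label{cor:samples}
In the setting of Theorem~\ref{thm:main}(c), let $m=0$ and $s\ge3$. There are $O(W)$ points of $Q$ and a fixed hidden layer such that output weights depending linearly on the values of $F$ at these points give $U\in\cN_W$ with $\|F-U\|_{L^2(Q)}\le CW^{-s/3}\|F\|_{H^s(Q)}$ for all $F\in\cS^s(Q)$.
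\end{corollary}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Related Work}

\textbf{Exact-solution Models.} The closest work is \cite{flash}, which is related to the Gaussian process priors of \cite{epgp}. Its proof approximates initial data on a larger set and uses finite speed of propagation. A local solution provides no such data. From \cite{flash} we take the architecture and the linear algebra of the multipliers $p_i$.

\medskip\noindent\textbf{Runge Approximation.} Connectedness of the complement is the classical condition of Runge, Lax, and Malgrange \cite{malgrange}, and Theorem~\ref{thm:main}(a) is a result of that type. There are versions for non-elliptic operators and square systems \cite{kalmes,dk,ck}, and for Maxwell's equations at a fixed frequency \cite{hll,pohjola}. Localized time-dependent fields are constructed in \cite{gs}. We borrow two ideas from this area: combining duality with propagation of smallness, as R\"uland and Salo do \cite{rs}, and reducing an evolution equation to frequency-dependent Helmholtz estimates, as Enciso and Peralta-Salas do \cite{eps}. The quantitative results among these bound the norm of an approximant, whereas we bound its number of terms.

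\medskip\noindent\textbf{Trefftz Methods.} Algebraic rates in the degree are known for harmonic polynomials and other elliptic problems \cite{andrievskii,bbl}. For the Helmholtz equation at a fixed frequency, Melenk \cite{melenk} obtained planar rates governed by exterior angles. Moiola, Hiptmair, and Perugia \cite{mhp} treated star-shaped domains in $\R^3$ with an unspecified exponent. Polynomial plane waves are used as spacetime bases in \cite{egger,mp}, and Lemma~\ref{lem:span} is a variant of the spanning results there. We know of no earlier optimal rate for time-dependent Maxwell fields on non-convex domains. Our Lemma~\ref{lem:pole} is a frequency-uniform analogue of Dzyadyk's approximations of the Cauchy kernel \cite{dzyadyk}, and it uses the standard localization of smoothly truncated Legendre series \cite{npw}. It is classical that re-entrant corners slow down polynomial approximation. Theorem~\ref{thm:lower}(b) shows that adaptive directions and arbitrary profiles do not avoid the slowdown.

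\medskip\noindent\textbf{Rates for Shallow Networks.} Mhaskar \cite{mhaskar} proved the rate $W^{-s/d}$ for unconstrained networks in $d$ variables, and we use his divided differences to pass from polynomials to neurons. See \cite{lmx,fw} for recent results with fixed features. Applied on $Q$, these give $W^{-s/4}$, with approximants that need not solve \eqref{eq:max}. The proof of Theorem~\ref{thm:lower}(a) adapts known techniques: the antipodal argument of \cite{dhm}, sign counting as in \cite{bw,mm}, and the low Hankel rank of exponential sums. The first step for Theorem~\ref{thm:lower}(b) is a version of Tur\'an's lemma (see \cite{nazarov}) for translation operators.

\section{Examples}

On the \textbf{cube} $\Omega=(0,1)^3$, used for the initial-boundary value experiments in \cite{flash}, Theorem~\ref{thm:main}(c) applies to every $H^s$-solution, whatever its boundary data. Accuracy $\varepsilon$ in $L^2$ needs width $O(\varepsilon^{-3/s})$.

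On a smooth \textbf{solid torus}, knotted or not, the rate is the same. This covers the field of a current through the hole, although every neuron is source-free in all of space.

On a \textbf{spherical shell} the networks are not universal. They cannot approximate the field of a charge in the cavity.

\medskip\noindent\textbf{Limitations.} Our results concern approximation and say nothing about gradient-based training. We do not bound the output weights, which can be very large in plane-wave approximation \cite{gmp}. For ReLU we prove universality but no rate. For $\tanh$ with unrestricted weights, the upper and lower bounds differ by a power of $\log W$. We do not determine the exact exponent at a given cone.

\section{Conclusions}

On Lipschitz cylinders, exact Maxwell networks approximate all local solutions precisely when the spatial domain has no cavity. Under an exterior ball condition they achieve the rate associated with three variables, although the fields depend on four. Non-convexity and handles affect only the constant, while narrow re-entrant cones affect the exponent. At such points a change of activation does not restore the rate, and the model needs elements other than plane waves.

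\appendix
\section{Proof of the Approximation Theorem}\label{app:upper}

We first fix notation. We identify $(E,B)$ with $F=E+\ii B\in\C^3$ and put
\[
\cL=\partial_t+\ii\curl,\qquad \cD=(\partial_t-\ii\curl)\curl,\qquad\Box=\partial_t^2-\Delta .
\]
Then \eqref{eq:max} reads $\cL F=0$, $\dv F=0$. On divergence-free fields $(\partial_t-\ii\curl)\cL=\Box$. Hence $\cD\Pi$ solves \eqref{eq:max} wherever $\Box\Pi=0$; this is the classical Hertz representation. The group $e^{-\ii t\curl}$ is unitary on every $H^r(\R^3,\C^3)$ and preserves the divergence. The Duhamel integral
\[
\cI h(t)=\int_{t_1}^te^{-\ii(t-t')\curl}h(t')\,dt'
\]
satisfies $\cL\cI h=h$. It is bounded on $H^k(I\times\R^3)$ for integers $k\ge0$, since it commutes with spatial derivatives and this equation expresses its time derivatives.

Translations and dilations of $\R^4$ preserve \eqref{eq:max} and $\cN_W$. We may thus assume that $\overline Q$ lies in the open unit ball. Put
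\[
D=\{|x|<1\}\setminus\overline\Omega,\qquad d(y)=\dist(y,\Omega),
\]
and let $H^r_{\overline D}$ consist of the elements of $H^r(\R^3)$ supported in $\overline D$. Constants $C,c>0$ depend only on $Q,s,m$ unless indicated otherwise.

If the exterior of $\Omega$ is connected, then $D$ is a bounded Lipschitz domain, and we use the following known facts.
\begin{enumerate}
\item[(F1)] There is one extension operator that is bounded $H^r(\Omega)\to H^r(\R^3)$ for all real $r$ \cite{rychkov}.
\item[(F2)] There are operators $T,R$, bounded as maps $T\colon H^r_{\overline D}\to H^{r+1}_{\overline D}$ and $R\colon H^r_{\overline D}\to H^{r'}_{\overline D}$ for all real $r,r'$, such that $g=\dv Tg+Rg$ for scalar $g$ and $J=\curl TJ+RJ$ for divergence-free $J$ \cite[Theorem~4.6]{cm}.
\item[(F3)] For integers $k\ge0$, the map $\dv\colon H^{k+1}_{\overline D}\to\{g\in H^k_{\overline D}:\int g=0\}$ has a bounded right inverse (Bogovski\u{\i}; see \cite{cm}).
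\item[(F4)] For integers $k\ge0$, $C_c^\infty(D)$ is dense in $H^k_{\overline D}$, and Hardy's inequality $\|d^{-k}g\|_{L^2(D)}\le C\|g\|_{H^k}$ holds on this space \cite[Section~1.4]{grisvard}.
\end{enumerate}

Let $\cP_N$ be the space of polynomial solutions of \eqref{eq:max} of degree at most $N$. We derive Theorem~\ref{thm:main} from the following statement.

\begin{theorem}[Approximation by polynomial solutions]\label{thm:poly}
Let $\Omega$ be a bounded Lipschitz domain with connected exterior, and $s>m\ge0$ be integers. There is $\kappa=\kappa(Q,m)>0$ such that
\[
\inf_{P\in\cP_N}\|F-P\|_{H^m(Q)}\le CN^{-\kappa(s-m)}\|F\|_{H^s(Q)}\qquad\text{for all }F\in\cS^s(Q),\ N\ge1.
\]
Under the exterior ball condition one can take $\kappa=1$.
\end{theorem}

The reduction needs two lemmas.

\begin{lemma}\label{lem:span}
There are at most $3(N+1)(N+2)$ pairs $(z_r,i_r)$, with $z_r\in\{1\}\times S^2$ and $i_r\in\{1,2\}$, such that $\cP_N$ is the real span of the fields $(z_r\cdot X)^kp_{i_r}(z_r)$, $0\le k\le N$.
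\end{lemma}

\begin{proof}
The space $\cP_N$ is the sum of the spaces $\mathcal H_k$, $k\le N$, of homogeneous solutions of degree $k$. An element of $\mathcal H_k$ is determined by its value at $t=0$, which is a pair of real divergence-free homogeneous fields. In particular $\dim_\R\mathcal H_N\le3(N+1)(N+2)$.

The divergence-free homogeneous fields of degree $k$ are spanned by $(\xi\cdot x)^ka$ with $\xi_1\ne0$ and $a\perp\xi$. Indeed, let $q$ be such a field, orthogonal to all of these for the inner product $\langle q,\tilde q\rangle=\sum_lq_l(\partial)\tilde q_l$. Then $q(\xi)\cdot a=0$, so $\xi\times q(\xi)$ vanishes identically. Thus $q(x)=x\,g(x)$ for a polynomial $g$, and $\langle q,q\rangle=g(\partial)\dv q=0$.

For $z=(\pm|\xi|,\xi)$, the vectors $p_1(z)$ and $p_2(z)$ equal $(\xi\times(a\times\xi),\pm|\xi|\,a\times\xi)$ with $a=e_3$ and $a=-e_2$. If $\xi_1\ne0$, these four vectors span $\xi^\perp\times\xi^\perp$, as observed in \cite{flash}. So $\mathcal H_k$ is spanned by the fields $(z\cdot X)^kp_i(z)$, and by homogeneity we may take $z_0=1$. It follows that $\partial_t$ maps $\mathcal H_k$ onto $\mathcal H_{k-1}$. Choose a basis of $\mathcal H_N$ among these fields and differentiate it in $t$.
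\end{proof}

\begin{lemma}\label{lem:source}
Let $\Omega$ have connected exterior, $s\ge0$ be an integer, and $F\in\cS^s(Q)$. There are fields $G,M$ on $I\times\R^3$, supported in $|x|\le1$, such that $G=F$ in $Q$ and
\[
\dv G=0,\qquad\cL G=\curl M,\qquad
\|G\|_{H^s(I\times\R^3)}+\|M\|_{L^2(I;H^s_{\overline D})}\le C\|F\|_{H^s(Q)}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal E_0$ be the operator in (F1), followed by a cutoff that is supported in $|x|<1$ and equals $1$ near $\overline\Omega$. If $f\in H^r(\Omega)$ is divergence-free, then $g=\dv\mathcal E_0f$ lies in $H^{r-1}_{\overline D}$ and has integral zero. So $Rg$ has integral zero too. With $\mathcal B$ the right inverse in (F3) for $k=s$, put
\[
\mathcal Ef=\mathcal E_0f-Tg-\mathcal BRg .
\]
This is a divergence-free extension of $f$, and $\mathcal E$ is bounded in $H^r$ for $-1\le r\le s$.

Apply $\mathcal E$ at each time. Then $\mathcal EF\in H^s(I\times\R^3)$. Since $\partial_tF=-\ii\curl F\in L^2(I;H^{s-1}(\Omega))$, the field $J=\cL\mathcal EF$ is divergence-free and lies in $L^2(I;H^{s-1}_{\overline D})$. For $s\ge1$ it also lies in $H^{s-1}(I;L^2)$. Hence $J_1(t)=\int_{t_1}^tRJ\,dt'$ is divergence-free and lies in $H^s(I;H^s_{\overline D})$. Set
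\[
G=\mathcal EF-J_1,\qquad M=TJ-\ii J_1 .
\]
Then $\cL G=J-RJ-\ii\curl J_1=\curl M$, and all the operations used are bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Theorem~\ref{thm:poly}]
Since $p_i(\lambda z)=\lambda^2p_i(z)$, the field $\sigma(\lambda z_r\cdot X+b)p_{i_r}(z_r)$ is a neuron of \eqref{eq:net} for every real $\lambda\ne0$. Also $|z_r\cdot X|\le2$ on $Q$.

\step{Step 1. The rates:}
Fix $N$. On some interval $\sigma$ is smooth and $\sigma^{(N+1)}$ has no zero. By Rolle's theorem this interval contains $b$ with $\sigma^{(k)}(b)\ne0$ for all $k\le N$. Choose $c_{kl}$ with $\sum_{l=1}^{N+1}c_{kl}l^j=\delta_{jk}$ for $0\le j,k\le N$. By Taylor's formula,
\[
\frac{k!}{\varepsilon^k\sigma^{(k)}(b)}\sum_{l=1}^{N+1}c_{kl}\,\sigma(l\varepsilon u+b)\longrightarrow u^k\quad\text{in }C^m([-2,2])\text{ as }\varepsilon\to0 .
\]
Let $\mathcal V$ be the real span of the neurons $\sigma(l\varepsilon z_r\cdot X+b)p_{i_r}(z_r)$. As $\cP_N$ is finite-dimensional, Lemma~\ref{lem:span} gives an $\varepsilon>0$ such that every $P\in\cP_N$ is within $N^{m-s}\|P\|_{H^m(Q)}$ of $\mathcal V$. Apply this to the orthogonal projection of $F$ onto $\cP_N$ in $H^m(Q)$. By Theorem~\ref{thm:poly}, where we may assume $\kappa\le1$, the orthogonal projection of $F$ onto $\mathcal V$ has error at most $CN^{-\kappa(s-m)}\|F\|_{H^s(Q)}$.

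We have $\mathcal V\subset\cN_W$ when $3(N+1)^2(N+2)\le W$. Taking the largest such $N$ proves (b) and (c) with $\gamma=\kappa/3$. For small $W$ we use the zero network.

\step{Step 2. Universality when the exterior is connected:}
For non-polynomial $\sigma\in C^m(\R)$, the functions $\sigma(\lambda u+b)$ span a dense subspace of $C^m([-2,2])$ \cite[Theorems~3.1 and~4.1]{pinkus}. By continuity we may exclude $\lambda=0$. So the closure of the networks contains every $\cP_N$, and hence $\cS^{m+1}(Q)$ by Theorem~\ref{thm:poly}. It remains to show that $\cS^{m+1}(Q)$ is dense in $\cS^m(Q)$.

Given $F\in\cS^m(Q)$, take $G,M$ from Lemma~\ref{lem:source}. Let $\chi(t)$ be smooth, equal to $1$ near $t_1$ and to $0$ near $t_2$. Mollify $\chi G,\chi M$ in $t$ using only later times, mollify $(1-\chi)G,(1-\chi)M$ using only earlier times, and add the results. This gives $G_\varepsilon\in C^\infty(\overline I;H^m)$ and $M_\varepsilon\in C^\infty(\overline I;H^m_{\overline D})$, with $G_\varepsilon\to G$ in $H^m(I\times\R^3)$.

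The field $h_\varepsilon=\cL G_\varepsilon-\curl M_\varepsilon$ is the difference of two mollifications of $\chi'G$. It is divergence-free, vanishes near $t_1$, and tends to $0$ in $H^m(I\times\R^3)$. Replacing $(G,M)$ by $(G_\varepsilon-\cI h_\varepsilon,M_\varepsilon)$, we may assume that $G$ and $M$ are smooth in $t$ with values in $H^m$.

Now $\cL(G+\ii M)=\ii\partial_tM$, so
\[
G=-\ii M+e^{-\ii(t-t_1)\curl}(G+\ii M)(t_1)+\ii\,\cI\partial_tM .
\]
The right side is continuous as a map from $(G(t_1),M)\in H^m\times C^{m+1}(\overline I;H^m)$ to $H^m(I\times\R^3)$. In it, replace $G(t_1)$ by a mollification, and $M$ by a nearby polynomial $M'$ in $t$ with coefficients in $C_c^\infty(D)$. The resulting field $G'$ is smooth and close to $G$. It satisfies $\cL G'=\curl M'$ and is divergence-free at $t_1$, hence at all times. So $G'|_Q\in\cS^{m+1}(Q)$.

\step{Step 3. Failure when the exterior is disconnected:}
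Let $O$ be a bounded component of $\R^3\setminus\overline\Omega$. Since $\Omega$ is Lipschitz, $\Omega\cup\overline O$ is open. Choose $\eta\in C_c^\infty(\Omega\cup\overline O)$ equal to $1$ near $\overline O$. The functional $\int_QE\cdot\nabla\eta\,dX$ is continuous on $L^2(Q)$, and it vanishes on networks because they are divergence-free in $\R^3$. On the solution $E=(x-y)/|x-y|^3$, $B=0$, with $y\in O$, it equals $-4\pi|I|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Consider a separable reproducing kernel Hilbert space with bounded kernel on a finite measure space, and let $d_j$ be the Kolmogorov widths of its unit ball in $L^2$. By \cite[Theorem~1]{dku}, some linear method using $O(W)$ point values has error at most $(W^{-1}\sum_{j\ge W}d_j^2)^{1/2}$ on that ball. For $s\ge3$, Sobolev's embedding makes $\cS^s(Q)$ such a space on $Q\times\{1,\dots,6\}$, and Step~1 gives $d_j\le Cj^{-s/3}$. Compose this method with the orthogonal projection onto $\mathcal V$.
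\end{proof}

We turn to the estimate behind the optimal exponent. Let $\Phi_\omega(x)=e^{\ii\omega|x|}/(4\pi|x|)$, so that $-(\Delta+\omega^2)\Phi_\omega=\delta_0$.

\begin{lemma}[Moving a pole]\label{lem:pole}
Assume the exterior ball condition with radius $2\rho\le2$, and let $S=\{x:|x|\le8,\ d(x)\ge\rho/2\}$. For $n\ge1$, $\omega\in[-n,n]$, and $y\in D$, there is $q\in L^1(S)$ with $\|q\|_{L^1}\le e^{Cn}$ such that $K=\Phi_\omega(\cdot-y)-\Phi_\omega*q$ satisfies
\[
|\nabla^kK(x)|\le C_{k,A}\sum_LL^{1+k}(1+L|x-y|)^{-A}\qquad\text{for }x\in\Omega
\]
and all integers $k,A\ge0$. The sum is over $L=50n\cdot2^j$, $j\ge1$. The constants do not depend on $n,\omega,y$.
\end{lemma}

\begin{proof}
We build a fundamental solution whose low angular modes vanish outside an exterior ball.

\step{Step 1. Separation of variables:}
A closed ball of radius $2\rho$ containing $y$ contains a closed ball of radius $\rho$ with $y$ on its boundary. So there is $y_*$ with $|y-y_*|=\rho$, $|y_*|<2$, and $\Omega\subset\{\rho<r<3\}$, where $r=|x-y_*|$. Write $x=y_*+\rho e^u\vartheta$ and $y=y_*+\rho\vartheta_0$ with $\vartheta,\vartheta_0\in S^2$. We work in the shell $-1<u<u_1=\log(6/\rho)$. With $P_\ell$ the Legendre polynomials, put
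\[
\lambda=\ell+\tfrac12,\qquad Y_\ell(\vartheta)=\frac{2\ell+1}{4\pi}P_\ell(\vartheta\cdot\vartheta_0),\qquad V(u)=\omega^2\rho^2e^{2u}\mathbf 1_{u<u_1}\in[0,36n^2].
\]
In the shell we have $\delta_y=\rho^{-3}\delta_0(u)\sum_\ell Y_\ell$ and
\[
-(\Delta+\omega^2)\bigl(e^{-u/2}g(u)Y_\ell\bigr)=r^{-2}e^{-u/2}\bigl(-g''+(\lambda^2-V)g\bigr)Y_\ell .
\]
We therefore need solutions of
\begin{equation}\label{eq:ode}
-g''+(\lambda^2-V)g=\delta_0 .
\end{equation}

\step{Step 2. The radial solutions:}
For $\lambda\le100n$, let $\tilde g_\lambda$ be the solution of \eqref{eq:ode} that vanishes for $u>0$. Gronwall's inequality, applied to $(n\tilde g_\lambda,\tilde g_\lambda')$, gives $|\tilde g_\lambda|\le e^{Cn}$ on $[-1,0]$.

Next let $L\ge100n$, and let $\lambda$ be complex with $\operatorname{Re}\lambda\ge L/4$. Put $g^0_\lambda=e^{-\lambda|u|}/(2\lambda)$. In the norm $\sup_ue^{L|u|/8}|g(u)|$, the map $g\mapsto g_\lambda^0*(Vg)$ has norm at most $36n^2\cdot32L^{-2}<1/2$. The Neumann series for $g_\lambda=g^0_\lambda+g^0_\lambda*(Vg_\lambda)$ thus defines a solution of \eqref{eq:ode}. It is holomorphic in $\lambda$ and independent of $L$, and it satisfies
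\[
|g_\lambda(u)|\le4L^{-1}e^{-L|u|/8},\qquad|g_\lambda'(0^+)|\le C .
\]
Let $g^+_\lambda$ solve the homogeneous equation and agree with $g_\lambda$ for $u>0$. If $|\lambda|\le3L$, Gronwall's inequality gives $|g_\lambda^+|\le C/L$ on $[-1/L,0]$. Cauchy's estimates on discs of radius $L/4$ now yield
\begin{equation}\label{eq:symbol}
|\partial_\lambda^jg^+_\lambda(u)|\le C_jL^{-1-j}e^{-L|u|/8}\qquad\text{for }\lambda\in[L/2,2L],\ u\ge-1/L .
\end{equation}

\step{Step 3. The source $q$:}
Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
\[
\mathcal K=\rho^{-1}e^{-u/2}\sum_{\ell\ge0}\Bigl[\chi\bigl(\tfrac\lambda{50n}\bigr)\tilde g_\lambda+\bigl(1-\chi\bigl(\tfrac\lambda{50n}\bigr)\bigr)g_\lambda\Bigr]Y_\ell .
\]
The terms are orthogonal, $\|g_\lambda\|_{L^2}^2\le C\lambda^{-3}$, and $\|Y_\ell\|_{L^2}^2\le C\lambda$. So the series converges in $L^2$ of the shell, with norm at most $e^{Cn}$, and $-(\Delta+\omega^2)\mathcal K=\delta_y$.

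Let $\zeta(r)$ be smooth, compactly supported in the shell, and equal to $1$ for $\rho/2\le r\le5$. Then
\[
-(\Delta+\omega^2)(\zeta\mathcal K)=\delta_y-q,\qquad q=2\nabla\zeta\cdot\nabla\mathcal K+\mathcal K\Delta\zeta .
\]
The function $q$ is supported in $S$, and interior elliptic estimates give $\|q\|_{L^1}\le e^{Cn}$. Since $\zeta\mathcal K$ has compact support, it equals $\Phi_\omega*(\delta_y-q)=K$.

\step{Step 4. Localization:}
In $\Omega$ we have $u>0$ and $\zeta=1$. So $K=\sum_LK_L$ there, where
\[
K_L=\rho^{-1}e^{-u/2}\sum_\ell a(\lambda)Y_\ell,\qquad a(\lambda)=\bigl(\chi(\lambda/L)-\chi(2\lambda/L)\bigr)g_\lambda^+(u).
\]
The function $a$ is supported in $[L/2,2L]$ and obeys the bounds \eqref{eq:symbol}. As $|P_\ell|\le1$, we get $|K_L|\le CLe^{-L|u|/8}$.

By the recurrence $(2\ell+1)\tau P_\ell(\tau)=(\ell+1)P_{\ell+1}(\tau)+\ell P_{\ell-1}(\tau)$, multiplying $\sum a(\lambda)Y_\ell$ by $1-\vartheta\cdot\vartheta_0=|\vartheta-\vartheta_0|^2/2$ replaces $a$ by
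\[
-\frac{a(\lambda+1)-2a(\lambda)+a(\lambda-1)}2-\frac{a(\lambda+1)-a(\lambda-1)}{4\lambda}.
\]
This gains a factor $L^{-2}$ in all the bounds \eqref{eq:symbol} and enlarges the support by $1$ on each side. If $L\ge8A$, we repeat it $A$ times. Since $|x-y|\le C(|u|+|\vartheta-\vartheta_0|)$, we obtain
\[
|K_L(x)|\le C_ALe^{-L|u|/8}(1+L|\vartheta-\vartheta_0|)^{-A}\le C_A'L(1+L|x-y|)^{-A}
\]
for $-1/L<u<u_1$. If $L<8A$, this already follows from the first bound on $K_L$.

In this region $(\Delta+\omega^2)K_L=0$, and $|\omega|\le L$. The region contains the ball of radius $\rho/(4L)$ about any $x\in\Omega$. Interior estimates on that ball give $|\nabla^kK_L(x)|\le C_{k,A}L^{1+k}(1+L|x-y|)^{-A}$. Summing over $L$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Normalize $\|F\|_{H^s(Q)}=1$, and let $n\ge1$ be a real number to be chosen at the end. We represent the frequencies of $F$ below $n$ by dipoles, and then test the dipoles against a functional that annihilates $\cP_N$.

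\step{Step 1. Removing the time frequencies above $n$:}
Take $G,M$ from Lemma~\ref{lem:source}. Extend both to $t\in\R$ by the same higher-order reflection in $t$, followed by a cutoff in $t$. This operation commutes with spatial derivatives and is bounded in Sobolev norms of order at most $s$. On $I\times\R^3$ we have $\curl M=\cL G\in H^{s-1}$. So the extended fields and $h=\cL G-\curl M$ satisfy
\[
\|G\|_{H^s(\R^4)}+\|M\|_{L^2(\R;H^s_{\overline D})}+\|h\|_{H^{s-1}(\R^4)}\le C .
\]
The field $h$ is divergence-free, has compact support, and vanishes for $t\in I$. Thus $\tilde F=G-\cI h$ is divergence-free, equals $F$ in $Q$, and solves $\cL\tilde F=\curl M$ in $\R^4$.

Let $\phi$ be an even Schwartz function on $\R$ such that $0\le\hat\phi\le1$, $\hat\phi=1$ near $0$, and $\operatorname{supp}\hat\phi\subset[-1,1]$. Let $\phi_n*$ denote convolution in $t$ with $n\phi(nt)$. By Plancherel's theorem, $\|G-\phi_n*G\|_{H^m(\R^4)}\le Cn^{m-s}$.

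To treat $\cI h$, let $k=s-m$, $|\beta|\le m$, and $d_I(t)=\dist(t,I)$. Since $h$ vanishes for $t\in I$, we have $\partial^\beta\cI h=\cI\partial^\beta h$, and repeated integration gives
\[
\|\partial^\beta\cI h(t)\|_{L^2}\le d_I(t)^{k-1}\Bigl|\int_{t_1}^t\|\partial_t^{k-1}\partial^\beta h(t')\|_{L^2}\,dt'\Bigr| .
\]
The one-dimensional Hardy inequality yields $\|d_I^{-k}\partial^\beta\cI h\|_{L^2((\R\setminus I)\times\R^3)}\le C$. For $t\in I$ we have $d_I(t')\le|t-t'|$, and $\int|t|^k|n\phi(nt)|\,dt=Cn^{-k}$. Young's inequality therefore gives $\|\phi_n*\cI h\|_{H^m(Q)}\le Cn^{-k}$. Altogether,
\begin{equation}\label{eq:cut}
\|F-\phi_n*\tilde F\|_{H^m(Q)}\le Cn^{m-s}.
\end{equation}

\step{Step 2. Representation by dipoles:}
For large negative $t$, $\tilde F$ coincides with a free solution $Z(t)=e^{-\ii t\curl}Z_0$, where $\dv Z_0=0$ and $\|Z_0\|_{L^2}\le C$. The difference $\tilde F-Z$ vanishes in the past and solves $\Box(\tilde F-Z)=\cD M$. By uniqueness for the wave equation,
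\[
\tilde F-Z=\cD\int_D\frac{M(t-|x-y|,y)}{4\pi|x-y|}\,dy .
\]
Put $\hat M(\omega,y)=\int e^{\ii\omega t}M(t,y)\,dt$ and $\Psi_{\omega,y}a=\cD[e^{-\ii\omega t}\Phi_\omega(x-y)a]$ for $a\in\C^3$. In $Q$ we obtain
\begin{equation}\label{eq:rep}
\phi_n*\tilde F=\phi_n*Z+\frac1{2\pi}\int_{-n}^n\int_D\hat\phi(\omega/n)\,\Psi_{\omega,y}\hat M(\omega,y)\,dy\,d\omega .
\end{equation}
By (F4) and direct differentiation,
\begin{equation}\label{eq:crude}
\|d^{-s}\hat M\|_{L^2(\R\times D)}\le C,\qquad|\partial^\beta\Psi_{\omega,y}|\le Cn^{m+2}|x-y|^{-m-3}
\end{equation}
for $|\beta|\le m$, $|\omega|\le n$, $x\in\Omega$, and $y\in D$.

\step{Step 3. Duality:}
It suffices to bound $|\Lambda(F)|$ for every complex-linear functional $\Lambda$ on $H^m(Q,\C^3)$ of norm at most $1$ that vanishes on $\cP_N$. Write
\[
\Lambda(H)=\sum_{|\beta|\le m}\int_Qf_\beta\cdot\partial^\beta H\,dX,\qquad\sum_\beta\|f_\beta\|_{L^2(Q)}^2\le1 .
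\]
The function $f_*(\omega,x)=\sum_\beta|\int_If_\beta(t,x)e^{-\ii\omega t}dt|$ satisfies $\|f_*\|_{L^2(\R\times\Omega)}\le C$.

Suppose a solution $H$ of \eqref{eq:max} is holomorphic in the ball $|X|<4$ of $\C^4$. Its Taylor polynomial of degree $N$ lies in $\cP_N$, because the equations are homogeneous of order one. Cauchy's estimates for the remainder give
\begin{equation}\label{eq:taylor}
|\Lambda(H)|\le C2^{-N}\sup_{X\in\C^4,\,|X|<4}|H(X)| .
\end{equation}
The symbol of $\curl$ has eigenvalues $\pm|\xi|$ on $\xi^\perp$. So $\phi_n*Z$ has spatial spectrum in $|\xi|\le n$. It is therefore entire and bounded by $e^{Cn}$ on this ball.

For $y\notin\overline\Omega$, define $v(\omega,y)\in\C^3$ by $v(\omega,y)\cdot a=\Lambda(\Psi_{\omega,y}a)$. We may apply $\Lambda$ under the integrals in \eqref{eq:rep}. This follows from \eqref{eq:crude} and Fubini's theorem, since $d(y)\le|x-y|$ and $|x|^{s-m-3}$ is locally integrable. Combining \eqref{eq:cut}--\eqref{eq:taylor}, we get
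\begin{equation}\label{eq:dual}
|\Lambda(F)|\le C\Bigl(n^{m-s}+e^{Cn}2^{-N}+\|d^sv\|_{L^2((-n,n)\times D)}\Bigr).
\end{equation}

\step{Step 4. Smallness of $v$ away from $\Omega$:}
We claim that there is $\mu=\mu(\Omega)>0$ such that, for $0<\delta\le1$,
\begin{equation}\label{eq:small}
|v(\omega,y)|\le C\delta^{-m-3}\exp(Cn-c\delta^\mu N)\qquad\text{if }|\omega|\le n,\ |y|\le8,\ d(y)\ge\delta .
\end{equation}
For real $w\ne0$ and $\eta\in\C^3$ with $|\eta|\le|w|/4$, the number $(w+\eta)\cdot(w+\eta)$ differs from $|w|^2$ by at most $\frac9{16}|w|^2$. So $\Phi_\omega(w+\eta)$ is holomorphic in such $\eta$. This has two consequences.

First, \eqref{eq:taylor} applies to $\Psi_{\omega,y}a$ when $19\le|y|\le21$, and it gives $|v(\omega,y)|\le e^{Cn}2^{-N}$ there. Second, for $y\notin\overline\Omega$ in a bounded set, $v(\omega,\cdot)$ extends holomorphically to the complex ball of radius $d(y)/4$ about $y$, where it is bounded by $Cd(y)^{-m-3}e^{Cn}$.

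Fix $y_0$ with $|y_0|=20$. Any $y$ as in \eqref{eq:small} is the end of a chain $y_0,\dots,y_k=y$, contained in a fixed bounded set, with
\[
|y_{j+1}-y_j|\le d(y_j)/16,\qquad d(y_j)\ge c\delta,\qquad k\le C\log(2/\delta).
\]
Indeed, if $y$ is near $\partial\Omega$, a Lipschitz chart provides a unit vector $e$ with $d(y+\tau e)\ge c(d(y)+\tau)$ for $0\le\tau\le c$. This segment takes $O(\log(2/\delta))$ steps. Points in a fixed compact subset of the connected exterior are reached from $y_0$ in a bounded number of steps.

Let $\mathcal M=C\delta^{-m-3}e^{Cn}$ bound $v$ on all the complex balls of the chain. Suppose $|v|\le\varepsilon\mathcal M$ on the real ball $B(y_j,d(y_j)/32)$, with $\varepsilon\le1$. Apply the two-constants theorem on each complex line through $y_j$ with real direction. It gives $|v|\le\varepsilon^\theta\mathcal M$ on the real ball $B(y_j,d(y_j)/8)$, with an absolute $\theta\in(0,1)$. This ball contains $B(y_{j+1},d(y_{j+1})/32)$. Starting from $\varepsilon=2^{-N}$, we find $|v(\omega,y)|\le2^{-N\theta^k}\mathcal M$. Since $\theta^k\ge c\delta^\mu$, this proves \eqref{eq:small}.

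\step{Step 5. Conclusion under the exterior ball condition:}
For $y\in D$ and $|\omega|\le n$, Lemma~\ref{lem:pole} gives
\[
\Psi_{\omega,y}a=\cD[e^{-\ii\omega t}Ka]+\int_Sq(y')\,\Psi_{\omega,y'}a\,dy'\quad\text{in }Q .
\]
Apply $\Lambda$. The first term involves at most $m+2$ derivatives of $e^{-\ii\omega t}K$. We bound them by the lemma with $A=s+4$, using $|\omega|\le L$ and $d(y)\le|x-y|$. We bound the second term by \eqref{eq:small} with $\delta=\rho/2$. The result is
\[
d(y)^s|v(\omega,y)|\le C\int_\Omega f_*(\omega,x)\sum_L\frac{L^{m-s+3}}{(1+L|x-y|)^4}\,dx+Ce^{Cn-cN}.
\]
The convolution kernel has $L^1$-norm $C\sum_LL^{m-s}\le Cn^{m-s}$, as $s>m$. By Young's inequality and \eqref{eq:dual}, $|\Lambda(F)|\le Cn^{m-s}+Ce^{Cn-cN}$. Take $n=\varepsilon N$ with a small fixed $\varepsilon>0$. Then $|\Lambda(F)|\le CN^{m-s}$ for $N\ge1/\varepsilon$, and the bound is trivial for smaller $N$.

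\step{Step 6. Conclusion for Lipschitz domains:}
If $d(y)<\delta$, then $d(y)^s\le\delta^{s-m-1/2}|x-y|^{m+1/2}$ for $x\in\Omega$. By \eqref{eq:crude},
\[
d(y)^s|v(\omega,y)|\le C\delta^{s-m-1/2}n^{m+2}\int_\Omega f_*(\omega,x)|x-y|^{-5/2}\,dx .
\]
Take $\delta=n^{-2m-6}$. Since $s-m\ge1$, Young's inequality shows that these points contribute at most $Cn^{m-s}$ to \eqref{eq:dual}. Now take $n=N^\kappa$ with $1/\kappa=2+\mu(2m+6)$, so that $\delta^\mu N=n^2$. By \eqref{eq:small}, all remaining contributions decay faster than any power of $n$. Hence $|\Lambda(F)|\le CN^{-\kappa(s-m)}$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
After a translation and dilation, we may assume $0\in I$ and $[0,1]^3\subset\Omega$.

\step{Step 1. A family of global solutions:}
Choose $\varphi\in C_c^\infty((0,1)^3)$ equal to $x_1^mx_2/m!$ on a ball $O$, and let $\psi=(\partial_2\varphi,-\partial_1\varphi,0)$. Then $\dv\psi=0$, and $\partial_1^m\psi_1=1$ on $O$. For a real array $a=(a_j)$ indexed by $j\in\{0,\dots,n-1\}^3$, let $F_a$ be the global solution with
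\[
E(0,x)=\sum_ja_j\psi(nx-j),\qquad B(0,x)=0 .
\]
Conservation of energy gives $\|F_a\|_{H^s(Q)}\le Cn^{s-3/2}|a|$, where $|a|$ is the Euclidean norm.

For any global $C^m$-solution $H$ and small $|t|$, the local energy inequality gives $\|\partial_1^mH(0)\|_{L^2((0,1)^3)}\le\|\partial_1^mH(t)\|_{L^2(\Omega)}$. Average this over $t$, with $H=F_a-U$ and $U\in\cN_W$. Writing $f$ for the first electric component of $\partial_1^mU(0,\cdot)$, we get
\[
\|F_a-U\|_{H^m(Q)}^2\ge cn^{2m-3}\int_O\sum_j\Bigl|a_j-n^{-m}f\Bigl(\frac{j+w}n\Bigr)\Bigr|^2dw\ge cn^{2m-3}\dist(a,\mathcal A)^2 .
\]
Here $\mathcal A$ is the set of arrays $a'_j=\sum_{k=1}^{4W}c_k\sigma^{(m)}(\xi_k\cdot j+b_k)$ with arbitrary real parameters. The set $\cN_W$ is closed under scalar multiplication. Hence
\begin{equation}\label{eq:criterion}
\sup_Fe_W(F)\ge cn^{m-s}\quad\text{whenever }\dist(a,\mathcal A)\ge|a|/2\text{ for some }a\ne0 .
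\end{equation}
Taking $U=0$ also gives $\|F_a\|_{H^m(Q)}\ge cn^{m-3/2}|a|$.

\step{Step 2. Continuous choice of parameters:}
Let $n$ be minimal with $n^3>20W$. By the Borsuk--Ulam theorem on the sphere $\{a:\|F_a\|_{H^s(Q)}=1\}$, some $F_a$ and $-F_a$ receive the same parameters. One of them has error at least $\|F_a\|_{H^m(Q)}\ge cn^{m-s}$.

\step{Step 3. The activation $\cos$:}
Let $l$ be minimal with $l^3\ge16W$, and let $n=2l-1$. Let $a$ equal $1$ at $(l-1,l-1,l-1)$ and $0$ elsewhere. The matrix $(a_{j+j'})$, indexed by $j,j'\in\{0,\dots,l-1\}^3$, is a permutation matrix. Any $a'\in\mathcal A$ is a sum of $8W$ exponentials, so $(a'_{j+j'})$ has rank at most $8W$. The squared Frobenius distance between the two matrices is thus at least $l^3-8W\ge l^3/2$. Each entry of $a-a'$ occurs at most $l^3$ times in their difference. So $|a-a'|^2\ge1/2$, and \eqref{eq:criterion} applies.

\step{Step 4. The activation $\tanh$:}
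We use Warren's bound \cite{warren,pr}: for $p\ge k$, any $p$ real polynomials of degree at most $\nu$ in $k$ variables take at most $(C\nu p/k)^k$ sign patterns in $\{-,0,+\}^p$, with $C$ absolute.

The function $\tanh^{(m)}(w)$ is a polynomial in $(e^{2w}-1)/(e^{2w}+1)$. After clearing positive denominators, $a'_j$ is a polynomial of degree at most $CnW$ in the $20W$ variables $c_k$, $e^{2b_k}$, $e^{2\xi_{kl}}$. So if $n^3\ge20W$, the set $\mathcal A$ has at most $(Cn^4)^{20W}$ sign patterns.

By Hoeffding's inequality, a uniformly random $a\in\{\pm1\}^{n^3}$ agrees with a given pattern in more than $3n^3/4$ places with probability at most $e^{-n^3/8}$. Take $n=\lceil(C'W\log W)^{1/3}\rceil$ with $C'$ large. By the union bound, some $a$ disagrees with every pattern in at least $n^3/4$ places. Then $\dist(a,\mathcal A)\ge|a|/2$, and \eqref{eq:criterion} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
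Write $x'=(x_1,x_2)$ and $\Gamma=\{(t,x):|x'|\le\alpha x_3\}$, and let $\BB_r$ be the ball of radius $r$ about $0$ in $\R^4$. We may assume $0\in I$ and $s\ge2$. We show that a network which is bounded outside $\Gamma$ is at most $e^{CW}$ inside, and that this bound improves quickly towards the tip. Constants may depend on $\gamma$, but not on $W$ or $\sigma$.

\step{Step 1. Growth of sums of plane waves:}
Let $u=\sum_{k=1}^Mf_k(t+\xi_k\cdot x)$ with $|\xi_k|=1$ and arbitrary smooth profiles $f_k$. We claim that
\begin{equation}\label{eq:turan}
\|u\|_{H^1(\BB_r)}\le C\,256^M\|u\|_{H^1(\BB_{4r}\cap\{x_3<0\})}.
\end{equation}
Given $w\in\R^3$ with $|w|\le2r$, put $h=w/(4M)$. Define commuting operators by $\mathsf Su=u(t,x+h)$ and $\mathsf T_ku=u(t+\xi_k\cdot h,x)$, and let $\mathsf D_j=\prod_{k\le j}(\mathsf S-\mathsf T_k)$. Then
\[
\mathsf D_0=1,\qquad\mathsf D_Mu=0,\qquad\mathsf S\mathsf D_j=\mathsf T_{j+1}\mathsf D_j+\mathsf D_{j+1}\quad(j<M).
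\]
Apply the last identity $4M$ times and expand the remaining products $\mathsf D_j$. This writes $u(t,x+w)=\mathsf S^{4M}u$ as a signed sum of at most $4^{4M}$ terms $u(t+\tau,x+jh)$, with $|\tau|\le2r$ and $0\le j<M$.

These translations map the set $\{|t|<r,\ |x+re_3|<r/2\}$ into $\BB_{4r}\cap\{x_3<0\}$. A bounded number of translates of this set by vectors $(0,w)$ cover $\BB_r$. Applying this to $u$ and its first derivatives proves \eqref{eq:turan}.

\step{Step 2. An interpolation inequality with a small exponent:}
We claim that for every $\theta\in(0,1)$ there is $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:three}
\|u\|_{H^1(\BB_1)}\le C\,a^{1-\theta}b^\theta,\qquad a=\|u\|_{H^1(\BB_{16}\setminus\Gamma)},\quad b=\|u\|_{H^1(\BB_{16})},
\end{equation}
for all smooth solutions of $\Box u=0$ near $\overline{\BB}_{16}$.

We use H\"ormander's Carleman estimate \cite[Theorem~28.2.3]{hormander} in the following form. For $\xi\in\R^4$ put $\xi^\sharp=(-\xi_0,\xi_1,\xi_2,\xi_3)$. Suppose that at each point of a compact set the smooth real function $\varphi$ has spacetime gradient $\varphi'\ne0$, and that
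\begin{equation}\label{eq:convex}
\varphi''(\xi^\sharp,\xi^\sharp)+\tau^2\varphi''\bigl((\varphi')^\sharp,(\varphi')^\sharp\bigr)>0
\end{equation}
for all real $(\xi,\tau)\ne0$ with $\xi^\sharp\cdot\varphi'=0$ and $\xi^\sharp\cdot\xi=\tau^2(\varphi')^\sharp\cdot\varphi'$. Then
\[
\tau^3\|e^{\tau\varphi}w\|_{L^2}^2+\tau\|e^{\tau\varphi}\nabla_Xw\|_{L^2}^2\le C\|e^{\tau\varphi}\Box w\|_{L^2}^2
\]
for all $\tau\ge\tau_0\ge1$ and all smooth $w$ supported in a fixed small neighborhood of that set.

Choose $\lambda>0$ with $(1+e^{2\lambda})e^{-3\lambda}=\theta$. Put
\[
\varrho=x_3+t^2/45,\qquad\varphi=A|x'|^2-e^{\lambda\varrho},
\]
and consider the compact set $\{x'=0,\ x_3\ge-1,\ \varrho\le4\}$. On it $|t|\le15$ and $\varphi'=-\lambda e^{\lambda\varrho}(2t/45,0,0,1)$. The two conditions on $(\xi,\tau)$ give $|\xi_3|\le\frac23|\xi_0|$ and
\[
\xi_1^2+\xi_2^2=\tau^2(\varphi')^\sharp\cdot\varphi'+\xi_0^2-\xi_3^2\ge c_\lambda(\tau^2+\xi_0^2+\xi_3^2).
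\]
The left side of \eqref{eq:convex} is at least $2A(\xi_1^2+\xi_2^2)-C_\lambda(\tau^2+\xi_0^2+\xi_3^2)$, which is positive for large $A$. Fix such an $A\ge1$. Then choose $\delta>0$ with $A\delta^2\le1$ such that the estimate holds for $w$ supported in $\{|x'|\le\delta,\ x_3\ge-1,\ \varrho\le4\}\subset\BB_{16}$. Set $\alpha=\delta/10$.

Take $w=\zeta(x)\chi(\varrho)u$. Here $\zeta$ is supported in $\{|x'|<\delta,\ x_3>-1\}$ and equals $1$ on $\{|x'|\le\delta/2,\ x_3\ge-1/2\}$, while $\chi$ equals $1$ for $\varrho\le3$ and $0$ for $\varrho\ge4$. The terms of $\Box w$ containing a derivative of $\zeta$ are supported outside $\Gamma$, and $\varphi\le1$ on their support. On the support of the other terms, $\varphi\le1-e^{3\lambda}$. Near $\BB_1\cap\Gamma$ we have $w=u$ and $\varphi\ge-e^{2\lambda}$. Hence
\[
\|u\|_{H^1(\BB_1)}\le Ce^{\tau(1+e^{2\lambda})}\bigl(a+e^{-\tau e^{3\lambda}}b\bigr)\qquad\text{for }\tau\ge\tau_0 .
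\]
Taking $\tau=\tau_0+e^{-3\lambda}\log(b/a)$, or $\tau\to\infty$ if $a=0$, proves \eqref{eq:three}.

\step{Step 3. The target field:}
Let $\beta=s+\frac12$. Choose $\theta$ with $(\beta+2)\log16\le\frac\gamma4\log(1/\theta)$, and take $\alpha$ from Step~2. The Legendre function $P_{\beta+1}$ is analytic on $(-1,1]$, and $P_{\beta+1}(1)=1$. So $|x|^{\beta+1}P_{\beta+1}(-x_3/|x|)$ is harmonic away from the half-axis $\{x'=0,\ x_3\ge0\}$. Let $E$ be its gradient and $F=(E,0)$. This static solution is homogeneous of degree $\beta$, and its derivatives of order at most $s$ are bounded on $\Omega$. Thus $F\in\cS^s(Q)$.

Suppose that for arbitrarily large $W$ there is $U\in\cN_W$, with some continuous activation, such that $\|F-U\|_{L^2(Q)}<W^{-\gamma}$. Fix $r_0>0$ with $\BB_{5r_0}\subset I\times(-1,1)^3$. Let $\eta_\varepsilon$ be a mollifier on $\R^4$ supported in $\Gamma$. As $\Gamma$ is a convex cone, $X\notin\Gamma$ and $Y\in\Gamma$ imply $X-Y\notin\Gamma$. Therefore $u=\eta_\varepsilon*U$, with $\varepsilon=W^{-\gamma/2}$, satisfies
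\[
\|u-F\|_{H^1(\BB_{4r_0}\setminus\Gamma)}\le C(\varepsilon^{-1}W^{-\gamma}+\varepsilon)\le CW^{-\gamma/2}
\]
for large $W$. It is a sum of at most $4W$ smooth plane waves, so \eqref{eq:turan} gives $\|u\|_{H^1(\BB_{r_0})}\le e^{CW}$.

\step{Step 4. Rescaling at the tip:}
Put $r_j=16^{-j}r_0$, $u_j(X)=r_j^{-\beta}u(r_jX)$, and $k=\lceil\log W/\log(1/\theta)\rceil$. By the homogeneity of $F$ and the choice of $\theta$,
\[
\|u_j-F\|_{H^1(\BB_{16}\setminus\Gamma)}\le Cr_k^{-\beta-2}W^{-\gamma/2}\le CW^{-\gamma/4}\qquad\text{for }1\le j\le k .
\]
Let $b_j=\|u_j\|_{H^1(\BB_1)}$. Since $\|u_j\|_{H^1(\BB_{16})}\le Cb_{j-1}$, inequality \eqref{eq:three} gives $b_j\le Cb_{j-1}^\theta$. As $b_0\le e^{CW}$ and $\theta^k\le1/W$, the numbers $b_k$ are bounded independently of $W$.

Along a subsequence, $u_k$ converges weakly in $H^1(\BB_1)$ to a field $H$ with $\Box H=0$ and $H=F$ outside $\Gamma$. For small $\varepsilon$, the smooth solution $\eta_\varepsilon*\partial_tH$ vanishes in $\BB_{3/4}\setminus\Gamma$. By \eqref{eq:three}, rescaled, it vanishes in $\BB_{1/32}$. So near the origin $H$ is static, hence harmonic and smooth. But on the negative $x_3$-axis its third component is $-(\beta+1)|x_3|^\beta$, and $\beta$ is not an integer. This contradiction completes the proof.
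\end{proof}

\end{document}
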